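\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand\C{\mathbb C}
\newcommand\Z{\mathbb Z}
\newcommand\T{\mathcal T}
\newcommand\Mult{\mathrm{Mult}}
\newcommand\NC{\mathrm{NC}}
\newcommand\Kr{\mathrm{Kr}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title[The U-transform and fractional convolution powers]{The U-transform and the generic absence of fractional powers\\ for multivariate free multiplicative convolution}
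\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every $k\ge2$ and an open dense set of tracial distributions of $k$ unitaries, we prove that the formal $t$-th free multiplicative convolution power has exponentially bounded moments only when $t$ is an integer. The same holds for almost every probability measure on $(0,\infty)^k$ with three atoms and, over any unital $C^*$-algebra $B\neq\C$, for some positive invertible $B$-valued variable of expectation $1$. The obstruction is a Stokes constant of the twist in Dykema's formula for the S-transform.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

Free probability differs from classical probability in that convolution powers can be interpolated without any assumption of infinite divisibility. Nica and Speicher \cite{NS96} showed that the additive powers $\mu^{\boxplus t}$ exist for every real $t\ge1$, for single variables as well as for tuples. Over an algebra $B$, the exponent may even be a suitable completely positive map \cite{ABFN}. For products, Belinschi and Bercovici \cite{BB} proved that every probability measure on $(0,\infty)$ has powers $\mu^{\boxtimes t}$ for all $t\ge1$, and obtained a counterpart on the circle. This leaves the case of products of tuples and of operator-valued variables. We refer to \cite{NS,Sp} for background.

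In this remaining case the convolution is not commutative, and it has mostly been studied at the level of formal series. Mastnak and Nica \cite{MN} identified the distributions of $k$-tuples with means $1$ with the characters of a graded connected Hopf algebra, and called the resulting logarithm the LS-transform; see also Friedrich and McKay \cite{FM}. Once the means are normalised, there is therefore a canonical candidate for $\mu^{\boxtimes t}$, for every $t\in\C$. For it to be the distribution of bounded operators, its moments must grow at most exponentially. In one variable this is automatic, because $S_\mu^t$ converges when $S_\mu$ does.

We show that in two or more variables it generically fails for every non-integer $t$, however large. Theorem \ref{thm:main} establishes this, for each $k\ge2$, in the following cases:
\begin{itemize}
\item an open dense set of tracial distributions of $k$ unitaries, or of $k$ positive operators with spectra in a fixed nondegenerate compact interval of $(0,\infty)$;
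\item almost every probability measure with three atoms on the torus $\mathbb T^k$ or on $(0,\infty)^k$;
\item almost every $k$-tuple of unitary, or of positive definite, $N\times N$ matrices, for each $N\ge4$.
\end{itemize}
For these distributions no odd power has a convolution square root among tuples of bounded operators, no partially defined semigroup exists, and the LS-transform diverges. Three atoms is the least possible number, since bounded distributions with nonzero means that are carried by a line have exponentially bounded powers of all orders (Proposition \ref{prop:line}). In the operator-valued setting, every unital $C^*$-algebra $B\ne\C$ admits a positive invertible variable of expectation $1$ with no bounded non-integer power (Theorem \ref{thm:opval}). We know of no earlier result on the convergence of these formal powers.

The starting point is Dykema's formula \cite{Dy06,Dy07} for the operator-valued S-transform. Ebrahimi-Fard and Ringeard \cite{EFR} gave a proof of it by planar trees and singled out its twist, which they named the U-transform:
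$$
 S_{ab}=S_b\cdot S_a\circ U_b,\qquad U_b=S_b^{-1}IS_b,\qquad U_{ab}=U_a\circ U_b .
$$
The last identity turns convolution powers into iterates. We let the U-transform of a tracial pair act on pairs of nilpotent $3\times3$ matrices with nilpotent sum. Up to conjugacy these form a surface, on which we find an incoming and an outgoing invariant curve. The distance between the curves is exponentially small, with a leading coefficient $\Theta(\mu)$ that is holomorphic in the moments. If $\mu^{\boxtimes t}$ is exponentially bounded, then
$$
 (e^{2\pi it}-1)\,\Theta(\mu)=0 .
$$
To see that $\Theta$ is not identically zero, we compute its first variation in closed form at distributions carried by a line.

The analytic tools come from holomorphic dynamics. In one variable, obstructions to fractional iteration go back to Baker \cite{Ba}, \'Ecalle \cite{Ec} and Voronin \cite{Vo}. Our curves are parabolic curves in the sense of \'Ecalle and Hakim \cite{Ha}. The number $\Theta$ is an analogue of Lazutkin's constant for the splitting of separatrices \cite{Ge,GS}, and its variation is a Melnikov sum as in \cite{DR}. We prove what we use from these theories.

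The paper is arranged as follows. Section \ref{sec:formal} sets up the U-transform of a tracial tuple by means of plane trees and computes its variation. Section \ref{sec:stokes} constructs $\Theta$ and evaluates its derivative. The results on convolution powers are deduced in Section \ref{sec:powers}. Appendix \ref{app:difference} contains a lemma on difference equations.

\section{Plane trees, cyclic series and the U-transform}
\label{sec:formal}

\subsection{Distributions and their powers}

\begin{defn}
\begin{enumerate}
\item A \emph{distribution} in $k$ variables is a complex function $\mu$ on the words in $\{1,\dots,k\}$ with $\mu(\emptyset)=1$. A tuple $(a_1,\dots,a_k)$ in a probability space $(\mathcal A,\varphi)$ has the distribution $\mu(i_1\cdots i_n)=\varphi(a_{i_1}\cdots a_{i_n})$. A compactly supported complex measure of mass $1$ on $\C^k$ defines a distribution through the coordinate functions.
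\item We call $\mu$ \emph{tracial} if it is invariant under rotation of words, and \emph{bounded} if $|\mu(w)|\le C^{|w|}$ for some $C$ and all $w$.
\item Let $\T_k^\times$ be the set of tracial distributions whose means $\mu(i)$ are nonzero, and $\T_k$ the subset with all means equal to $1$. Dividing each variable by its mean gives the \emph{normalisation} $\bar\mu\in\T_k$ of $\mu\in\T_k^\times$.
\end{enumerate}
\end{defn}

If two free tuples have distributions $\mu$ and $\nu$, their componentwise product has distribution $\mu\boxtimes\nu$. In terms of free cumulants \cite[Lectures 14 and 17]{NS},
\begin{equation}
\label{eq:boxed}
 \kappa_{\mu\boxtimes\nu}(w)=\sum_{\pi\in\NC(|w|)}\ \prod_{V\in\pi}\kappa_\mu(w|_V)\prod_{V\in\Kr(\pi)}\kappa_\nu(w|_V),
\end{equation}
where $\Kr$ is the Kreweras complement. A distribution is tracial exactly when its cumulants are invariant under rotation. Both $\T_k^\times$ and $\T_k$ are groups under $\boxtimes$.

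By \cite[Theorem 1.2]{MN}, all distributions with means $1$ form the character group of a graded connected Hopf algebra generated by the cumulants. Hence roots in this group are unique, and each $\mu$ lies on a unique one-parameter group $(\mu^{\boxtimes t})_{t\in\C}$ whose cumulants are polynomials in $t$. If $\mu$ is tracial, so is $\mu^{\boxtimes t}$, by interpolation from the integers. The numbers $\frac{d}{dt}\kappa_{\mu^{\boxtimes t}}(w)|_{t=0}$ are the coefficients of the LS-transform.

\begin{defn}
A bounded $\mu\in\T_k^\times$ \emph{has only integer powers} if $\bar\mu^{\boxtimes t}$ is unbounded for every $t\in\C\setminus\Z$.
\end{defn}

\begin{rmk}
\label{rmk:powers}
\begin{enumerate}
\item Suppose that $\mu$ has only integer powers and that $\nu^{\boxtimes q}=\mu^{\boxtimes p}$, where $p,q\ge1$ and $\nu$ is any bounded distribution. Then the normalisation of $\nu$ is $\bar\mu^{\boxtimes p/q}$, so $q$ divides $p$. In particular, no semigroup $(\mu_t)_{t\ge t_0}$ of bounded distributions satisfies $\mu_n=\mu^{\boxtimes n}$ for all large integers $n$.
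\item Restriction to the first two variables commutes with powers. If this restriction has only integer powers, then so does $\mu$.
\end{enumerate}
\end{rmk}

\subsection{The twisted factorisation for tracial tuples}

We consider $k$-tuples of formal series in noncommuting variables $x_1,\dots,x_k$. They are multiplied componentwise and composed by substitution, with composition taking precedence. Put $I=(x_1,\dots,x_k)$ and $x_0=x_1+\dots+x_k$, and write $x_w$ for the monomial of a word $w$. These tuples are exactly Dykema's multilinear function series $\Mult[[B]]$ for $B=\C^k$.

\begin{defn}
For $\mu\in\T_k^\times$, define tuples $K_\mu$, $S_\mu$ and $U_\mu$ by
$$
 K_{\mu,i}=\sum_w\kappa_\mu(iw)\,x_w,\qquad IS_\mu=(IK_\mu)^{\circ-1},\qquad U_\mu=S_\mu^{-1}IS_\mu .
$$
\end{defn}

In other words,
\begin{equation}
\label{eq:param}
 x=zK_\mu(z)\quad\Longrightarrow\quad S_\mu(x)=K_\mu(z)^{-1},\qquad U_\mu(x)=K_\mu(z)z .
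\end{equation}
Traciality says that $\sum_iz_iK_{\mu,i}(z)=\sum_iK_{\mu,i}(z)z_i$. Thus $U_\mu$ conjugates each variable and preserves their sum $x_0$. Although $\C^k$ is commutative, $U_\mu\ne I$ in general, because the series are not symmetrised.

The next statement is Dykema's formula for $B=\C^k$ with the factors in the opposite order. We check that it governs \eqref{eq:boxed}. A related passage between tuples and $\C^k$-valued variables appears in \cite{NSS}.

\begin{prop}
\label{prop:twisted}
For $\mu,\nu\in\T_k^\times$,
$$
 S_{\mu\boxtimes\nu}=S_\mu\cdot S_\nu\circ U_\mu,\qquad U_{\mu\boxtimes\nu}=U_\nu\circ U_\mu .
$$
In particular $U_{\bar\mu}=U_\mu$.
\end{prop}

\begin{proof}
We use the standard bijection between $\NC(n)$ and plane trees with $n$ edges, a root edge, and vertices coloured alternately white and black \cite{GJ}. Walk around the tree, starting along the root edge, and number each edge when it is traversed from white to black. The edges at a white vertex form a block of $\pi$, and those at a black vertex form a block of $\Kr(\pi)$. Thus \eqref{eq:boxed} is a sum over trees with a letter on each edge and a cumulant at each vertex. By traciality, the letters at a vertex may be read starting from the edge that leads to the root.

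Let $P_i(z)$ and $Q_i(z)$ be the generating series of the subtrees hanging at the white and at the black end, respectively, of an edge with letter $i$. An edge hanging from a white vertex is numbered before its subtree. An edge hanging from a black vertex is numbered after its subtree. Therefore
$$
 P=K_\mu(zQ),\qquad Q=K_\nu(Pz),\qquad K_{\mu\boxtimes\nu}(z)=QP .
$$
Put $x=zQP$. Applying \eqref{eq:param} to $\mu$ at $zQ$ gives $S_\mu(x)=P^{-1}$ and $U_\mu(x)=PzQ$. Applying it to $\nu$ at $Pz$ gives $S_\nu(U_\mu(x))=Q^{-1}$ and $U_\nu(U_\mu(x))=QPz$. Both identities now follow from \eqref{eq:param} for $\mu\boxtimes\nu$. Finally, normalisation is convolution with a tuple of constants, whose U-transform is $I$.
\end{proof}

\subsection{The variation of the U-transform}

A \emph{cyclic series} is a series without constant term, taken modulo rotation of monomials. We write $\tr$ for the quotient map and $\Tr$ for the matrix trace. The cyclic derivative is $\partial_i\tr(x_w)=\sum_{w=w'iw''}x_{w''}x_{w'}$. A cyclic series $h$ defines a derivation $D_h$ by $D_hx_i=[\partial_ih,x_i]$. It satisfies $D_hx_0=0$ and acts on cyclic series by
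$$
 D_hf=\{h,f\}:=\sum_{i=1}^k\tr\big(x_i[\partial_if,\partial_ih]\big).
$$
This antisymmetric operation is the necklace form of the Kirillov--Kostant--Souriau bracket; see \cite{AT,AKKN}. Put
$$
 \Phi_\mu=\sum_{w\ne\emptyset}\frac{\kappa_\mu(w)}{|w|}\tr(x_w),\qquad
 \Psi_\mu=\sum_{w\ne\emptyset}\frac{\mu(w)}{|w|}\tr(x_w),
$$
so that $K_{\mu,i}=\partial_i\Phi_\mu$. Let $\nu_h$ be the tracial distribution with $\Phi_{\nu_h}=\tr(x_0)+h$.

\begin{lem}
\label{lem:variation}
Let the moments of $\mu_s\in\T_k^\times$ depend smoothly on $s$, write a dot for $d/ds$, and put $g_s=\dot\Phi_{\mu_s}\circ(IS_{\mu_s})$. Then, coefficientwise:
\begin{enumerate}
\item $\mu_{s+\eps}=\nu_{\eps g_s}\boxtimes\mu_s+O(\eps^2)$.
\item $\frac d{ds}(f\circ U_{\mu_s})=\{g_s,f\circ U_{\mu_s}\}$ for every cyclic series $f$.
\item $g_s=\dot\Psi_{\mu_s}(y)$, where $y_i=x_iS_{\mu_s,i}\,(1+x_0)^{-1}$.
\end{enumerate}
Moreover, $\{\cdot,\cdot\}$ is the Lie bracket of the group $\T_k$.
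\end{lem}

\begin{proof}
Differentiating \eqref{eq:boxed} in its first argument marks a block of $\pi$, of size $d$ say. The resulting sum for $\Phi$ is invariant under rotation. We may therefore require the marked block to contain $1$, provided we replace the weight $1/|w|$ by $1/d$. At the unit of the group, all other white vertices must be leaves. Hence
\begin{equation}
\label{eq:firstorder}
 \Phi_{\nu_{\eps h}\boxtimes\mu}=\Phi_\mu+\eps\,h\circ(IK_\mu)+O(\eps^2),
\end{equation}
which gives (1). Since $U_{\nu_{\eps h},i}=x_i+\eps D_hx_i+O(\eps^2)$, Proposition \ref{prop:twisted} gives (2). For $\mu=\nu_{\delta f}$, the coefficient of $\eps\delta$ in \eqref{eq:firstorder} is $\sum_i\tr(x_i\,\partial_if\,\partial_ih)$. Antisymmetrising it identifies the Lie bracket.

For (3), mark a block in the moment-cumulant formula in the same way. Each gap of this block contributes $M(y)=\sum_w\mu_s(w)y_w$. Thus $\dot\Psi(y)=\dot\Phi(z)$ with $z_i=y_iM(y)$. Decomposing along the block of $1$ also gives the familiar relation $M(y)=1+\sum_iz_iK_{\mu_s,i}(z)$. At $z=IS_{\mu_s}$ it reads $M(y)=1+x_0$.
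\end{proof}

For $\mu\in\T_k$, let $H_\mu=\frac d{dt}\Phi_{\mu^{\boxtimes t}}|_{t=0}$, the cyclic form of the LS-transform. The map $\mu\mapsto H_\mu$ is triangular with respect to word length, and is a bijection onto the cyclic series of order at least $2$. We denote its inverse by $\exp$. Then $\mu^{\boxtimes t}=\exp(tH_\mu)$ and $f\circ U_{\exp h}=e^{D_h}f$.

A series is \emph{convergent} if $\|f\|_\delta=\sum_w|f_w|\delta^{|w|}$ is finite for some $\delta>0$. A cyclic series is convergent if it has a convergent representative.

\begin{lem}
\label{lem:bounded}
A distribution $\mu\in\T_k^\times$ is bounded if and only if $K_\mu$ is convergent, and if and only if $S_\mu$ is convergent. In that case $U_\mu$ is convergent. If $h$ is a convergent cyclic series of order at least $2$, then $\exp h$ is bounded.
\end{lem}

\begin{proof}
The first equivalence holds because $|\NC(n)|$ and the absolute value of the M\"obius function of $\NC(n)$ are at most $4^n$. The equations $S=(K\circ(IS))^{-1}$ and $K=(S\circ(IK))^{-1}$ are solved by contraction in the Banach algebra defined by $\|\cdot\|_\delta$, for small $\delta$. Finally, $S=S_{\exp(th)}$ satisfies
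$$
 \frac{dS}{dt}=-S\cdot(\partial_ih)_i\circ(S^{-1}IS),\qquad S|_{t=0}=1 .
$$
Near $S=1$ the right side and its Lipschitz constant are $O(\delta)$. For small $\delta$ the solution therefore exists in that algebra for $|t|\le1$.
\end{proof}

The estimates in this proof are uniform when the data satisfy a common exponential bound and the means stay away from $0$. The lemma also shows that if $\mu$ has only integer powers, then the LS-transform of $\bar\mu$ diverges.

\section{The Stokes constant of a distribution}
\label{sec:stokes}

Throughout this section $k=2$.

\subsection{Pairs of nilpotent matrices}

Let $\mathcal N$ be the set of pairs $(X_1,X_2)$ in $M_3(\C)$ such that $X_1$, $X_2$ and $X_1+X_2$ are nilpotent. Near the origin, it is preserved by the U-transform of every bounded distribution in $\T_2^\times$, and by the flow of $D_h$ for every convergent $h$. We evaluate cyclic series on $\mathcal N$ using $\Tr$. Put
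$$
 f_3=\tr(x_1^2x_2),\qquad f_4=\tr(x_1^2x_2^2),\qquad
 f_6=\{f_3,f_4\}=\tr(x_1^2x_2^2x_1x_2-x_2^2x_1^2x_2x_1).
$$
Let $e_{ij}$ be the matrix units and $L=e_{12}+e_{23}$. The following lemma is a classical description of the $E_6$ singularity.

\begin{lem}
\label{lem:surface}
The functions $f_3,f_4,f_6$ identify the conjugacy classes in $\mathcal N\cap\{f_4\ne0\}$ with the points of the surface $f_6^2=f_3^4-4f_4^3$, $f_4\neq0$.
\end{lem}

\begin{proof}
If $f_4\ne0$, then $X_1^2$ and $X_2^2$ have rank one, and the image of each lies outside the kernel of the other. So the invariant flags of $X_1$ and $X_2$ are opposite, and after conjugation
$$
 X_1=L+\alpha e_{13},\qquad X_2=pe_{21}+qe_{32}+\beta e_{31}.
$$
The sum is nilpotent exactly when $p+q+\alpha\beta=0$ and $\beta+\alpha pq=0$. Then $f_3=\beta$, $f_4=pq$ and $f_6=pq(p-q)$, which gives the equation. Conversely, $\beta=f_3$, $\alpha=-f_3/f_4$ and $p,q=(f_3^2\pm f_6)/(2f_4)$ recover the pair from any point of the surface.
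\end{proof}

For small $\theta\in\C$, let $X(\theta)$ be the normal form above with invariants $(\theta,-1,\sqrt{4+\theta^4})$. We use $(r,\theta)$ as coordinates for the class of $rX(\theta)$, so that
$$
 (f_3,f_4,f_6)=\big(r^3\theta,\,-r^4,\,r^6\sqrt{4+\theta^4}\big).
$$
The points $(r,\theta)$ and $(-r,-\theta)$ represent the same class.

Let $\mu\in\T_2^\times$ be bounded. The pair $r^{-1}U_\mu(rX(\theta))$ lies in $\mathcal N$ and equals $X(\theta)+O(r)$. By Lemma \ref{lem:surface} it is conjugate to $\lambda X(\theta')$, where $\lambda=(-f_4)^{1/4}$ is close to $1$ and $\theta'=f_3/\lambda^3$. Thus $U_\mu$ induces a holomorphic germ $F_\mu(r,\theta)=(\lambda r,\theta')$ at $(0,0)$, and $F_{\mu\boxtimes\nu}=F_\nu\circ F_\mu$. If $\mu$ and $\nu$ agree on words of length at most $n$, their U-transforms agree up to degree $n$, so
\begin{equation}
\label{eq:jets}
 F_\mu-F_\nu=\big(O(r^{n+1}),O(r^n)\big).
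\end{equation}

On $\mathcal N$, all cyclic monomials of degree at most $3$ vanish except for $f_3$ and $\tr(x_1x_2^2)=-f_3$. Hence $H_{\bar\mu}$ restricts to $c(\mu)f_3$ plus terms of degree at least $4$. Formula \eqref{eq:boxed} in length $3$ gives
$$
 c(\mu)=\kappa(112)-\kappa(122)-\kappa(12)\big(\kappa(11)-\kappa(22)\big),\qquad\kappa=\kappa_{\bar\mu}.
$$

\begin{defn}
A bounded $\mu\in\T_2^\times$ is \emph{admissible} if $c(\mu)\ne0$. For $C>0$, let $\mathcal X_C$ be the Banach space of rotation invariant functions on words with norm $\sup_w|\mu(w)|C^{-|w|}$. The admissible distributions in $\mathcal X_C$ form an open subset of the hyperplane $\mu(\emptyset)=1$.
\end{defn}

\subsection{Two invariant curves}

Fix an admissible $\mu$ and write $c=c(\mu)$. Let $h$ be the part of $H_{\bar\mu}$ of degree at most $14$. Its value at $rX(\theta)$ is the \emph{energy}
$$
 E=r^3\big(c\theta+O(r)\big),
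$$
which is conserved by the flow of $D_h$. With $\eta=E/r^3$, the pair $(r,\eta)$ is a system of coordinates at $(0,0)$.

We next construct a time coordinate for this flow. For $r\ne0$, the functions $(f_3,f_4)$ are local coordinates. Antisymmetry gives $D_hf_4=-D_{f_4}h=f_6\,\partial E/\partial f_3$, that is,
$$
 \frac{dr}{dt}=-\tfrac14\sqrt{4+\theta^4}\;\partial_\theta E .
$$
Along a level curve of $E$ we therefore have $dt=-\frac2c\,r^{-3}G(r,Er^{-3})\,dr$, where $G$ is holomorphic and $G(0,0)=1$. Integrate the Taylor series of $G$ term by term at fixed $E$. The monomial $r^m\eta^n$ acquires the denominator $m-3n-2$, or produces a logarithm when this integer is zero. We obtain a function
\begin{equation}
\label{eq:time}
 \zeta=\frac{\widetilde G(r,\eta)}{cr^2}+\ell(E)\log(cr^2),\qquad -\tfrac{3\pi}2<\arg(cr^2)<\tfrac\pi2,
\end{equation}
with $\widetilde G$ and $\ell$ holomorphic near the origin and $\widetilde G(0,0)=1$. By construction, $F_{\exp(th)}$ sends $(\zeta,E)$ to $(\zeta+t,E)$. Both $\zeta$ and $E$ are unchanged under $(r,\theta)\mapsto(-r,-\theta)$.

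Suppose that $\im\zeta$ is large and $|E|<3|\zeta|^{-2}$. With $r=(c\zeta)^{-1/2}\lambda$, equation \eqref{eq:time} becomes a uniformly small perturbation of $\lambda^{-2}=1$. By Rouch\'e's theorem it has a unique solution near $\lambda=1$, holomorphic in $(\zeta,E)$. The two square roots lead to the same conjugacy class. We use $(\zeta,E)$ as coordinates on this region.

\begin{lem}
\label{lem:normalform}
Let $t\in\C$ be such that $\bar\mu^{\boxtimes t}$ is bounded. For $\im\zeta$ large and $|E|\le|\zeta|^{-2}$,
$$
 F_{\bar\mu^{\boxtimes t}}(\zeta,E)=(\zeta+t,E)+\rho_t(\zeta,E),\qquad
 \rho_t=O(|\zeta|^{-6}),\qquad d\rho_t=O(|\zeta|^{-4}).
$$
\end{lem}

\begin{proof}
Apply \eqref{eq:jets} with $n=14$ to $\bar\mu^{\boxtimes t}$ and $\exp(th)$. The derivatives of $(\zeta,E)$ in $r$ and $\theta$ are $O(r^{-3})$ and $O(r^{-2})$. Hence $\rho_t=O(r^{12})=O(|\zeta|^{-6})$ for $|E|<2|\zeta|^{-2}$. Cauchy's estimate gives the bound on $d\rho_t$.
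\end{proof}

Write $\rho=\rho_1$ and $\Sigma^\pm=\{\zeta:\im\zeta>A,\ \pm\re\zeta>-\im\zeta\}$.

\begin{lem}
\label{lem:curves}
For large $A$ there are holomorphic maps $\gamma^\pm:\Sigma^\pm\to\C^2$ such that
$$
 \gamma^\pm(\zeta)=(\zeta,0)+O(|\zeta|^{-5}),\qquad F_\mu(\gamma^\pm(\zeta))=\gamma^\pm(\zeta+1),
$$
the latter whenever both sides are defined. On any subset of $\Sigma^\pm$ stable under $\zeta\mapsto\zeta\pm1$, the map $\gamma^\pm$ is the only solution of this equation within distance $|\zeta|^{-3}$ of $(\zeta,0)$.
\end{lem}

\begin{proof}
For maps within that distance, the equation is equivalent to
\begin{equation}
\label{eq:curves}
 \gamma^+(\zeta)=(\zeta,0)-\sum_{m\ge0}\rho(\gamma^+(\zeta+m)),\qquad
 \gamma^-(\zeta)=(\zeta,0)+\sum_{m\ge1}\rho(\gamma^-(\zeta-m)).
\end{equation}
On $\Sigma^\pm$ we have $\sum_{m\ge0}|\zeta\pm m|^{-n}=O(|\zeta|^{1-n})$ for $n\ge2$. By Lemma \ref{lem:normalform} the sums in \eqref{eq:curves} are $O(|\zeta|^{-5})$, and their Lipschitz constant for the norm $\sup|\zeta|^3|\cdot|$ is $O(A^{-3})$. The contraction principle applies, on $\Sigma^\pm$ or on any stable subset.
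\end{proof}

On $\Sigma^+\cap\Sigma^-$, put $\Delta=\gamma^+-\gamma^-$ and let $\Delta_E$ be its second component. Lemma \ref{lem:normalform} gives
$$
 \Delta(\zeta+1)-\Delta(\zeta)=\rho(\gamma^+(\zeta))-\rho(\gamma^-(\zeta))=O\big(|\zeta|^{-4}|\Delta(\zeta)|\big).
$$
By Lemma \ref{lem:difference}, $e^{-2\pi i\zeta}\Delta(\zeta)$ has a limit as $\im\zeta\to\infty$ with $\re\zeta$ bounded.

\begin{defn}
The \emph{Stokes constant} of an admissible distribution is
$$
 \Theta(\mu)=\lim_{\im\zeta\to\infty}e^{-2\pi i\zeta}\Delta_E(\zeta).
$$
\end{defn}

\begin{thm}
\label{thm:stokes}
For every $C$, the function $\Theta$ is holomorphic on the admissible distributions in $\mathcal X_C$. If $\mu$ is admissible and $\Theta(\mu)\ne0$, then $\mu$ has only integer powers.
\end{thm}

\begin{proof}
For $t=1$, all constants above can be chosen uniformly as $\mu$ ranges over a small ball of admissible distributions in $\mathcal X_C$. The map $F_\mu$ and the coordinates $(\zeta,E)$ depend holomorphically on $\mu$. So do the curves $\gamma^\pm$, being uniform limits of the iteration \eqref{eq:curves}. The limit defining $\Theta$ is uniform on the ball by Lemma \ref{lem:difference}, so $\Theta$ is holomorphic.

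Suppose that $\bar\mu^{\boxtimes t}$ is bounded. Then $F'=F_{\bar\mu^{\boxtimes t}}$ commutes with $F_\mu$. Hence $\zeta\mapsto F'(\gamma^\pm(\zeta-t))$ solves the equation of Lemma \ref{lem:curves}, and it equals $(\zeta,0)+O(|\zeta|^{-5})$. By uniqueness it coincides with $\gamma^\pm$ on the part of $\Sigma^\pm\cap(\Sigma^\pm+t)$ where $\im\zeta$ is large. Subtracting the two identities and using Lemma \ref{lem:normalform}, we get
$$
 \Delta(\zeta+t)-\Delta(\zeta)=O\big(|\zeta|^{-4}|\Delta(\zeta)|\big)
$$
as $\zeta\to i\infty$ along the imaginary axis. Multiplying by $e^{-2\pi i\zeta}$ and passing to the limit gives $(e^{2\pi it}-1)\Theta(\mu)=0$.
\end{proof}

\subsection{A formula for the first variation}

Let $\xi$ be a bounded centred real random variable with free cumulants $\kappa_n$, and assume $\kappa_3\ne0$. Let $\mu_0$ be the distribution of $(1+\xi,1-\xi)$. It is admissible, with $c=-2\kappa_3$. We write the points of $\C^2$ as $(1+u+v,\,1+u-v)$, so that $\mu_0$ is carried by the line $u=0$, and define
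\begin{equation}
\label{eq:omega}
 \omega(u,v)=\frac{u}{\kappa_3^2}\Big(\kappa_3v-\kappa_2v^2+\kappa_2(u+1)(u+\kappa_2)\Big).
\end{equation}

\begin{prop}
\label{prop:melnikov}
We have $\Theta(\mu_0)=0$. For every compactly supported complex measure $\sigma$ on $\C^2$ of total mass zero,
$$
 \frac d{ds}\Theta(\mu_0+s\sigma)\Big|_{s=0}=-8\pi i\int\cos^2\Big(\frac\pi2\sqrt{1+4\omega}\Big)\,d\sigma .
$$
\end{prop}

\begin{proof}
\emph{Step 1: a first integral.} Put $\Lambda=z_1-z_2$ and $R=\sum_{n\ge1}\kappa_{n+1}\Lambda^n$. Then $K_{\mu_0}(z)=(1+R,1-R)$. By \eqref{eq:param}, with $U=U_{\mu_0}(x)$,
\begin{equation}
\label{eq:linepair}
 x_1+x_2=z_1+z_2+\Lambda R,\qquad x_1-x_2=\Lambda+(z_1+z_2)R,\qquad U_1-U_2=\Lambda+R(z_1+z_2).
\end{equation}
Since $R$ commutes with $\Lambda$, expanding the cubes shows that $\tr(U_1-U_2)^3=\tr(x_1-x_2)^3$. Taking the logarithm of $e^{D_{H_{\mu_0}}}$, we see that each homogeneous part of $H_{\mu_0}$ has zero bracket with $\tr(x_1-x_2)^3$. On $\mathcal N$ the latter equals $-6f_3$, and $D_{f_3}=f_6\,\partial/\partial f_4$. So the part of degree $n$, say $r^nh_n(\theta)$, depends only on $r^3\theta$. This forces $3\theta h_n'=nh_n$. Consequently the energy $E_0$ of $\mu_0$ is a polynomial $cf_3+O(f_3^2)$ in $f_3$, and
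$$
 E_0\circ F_{\mu_0}=E_0 .
$$
Its zero level is $\theta=0$, and there \eqref{eq:time} reduces to $\zeta=1/(cr^2)$.

\emph{Step 2: the motion on the zero level.} Let $p$ and $q$ be small and nonzero with $p+q+\kappa_3pq=0$. Define matrices $Y,Z_1,Z_2$ by
$$
 Y=pe_{21}+qe_{32}+\kappa_2pq\,e_{31},\qquad Z_1-Z_2=L,\qquad Z_1+Z_2=Y-\kappa_2L^2 .
$$
After a diagonal conjugation they are $O(|p|^{1/2})$, so our series may be evaluated on them. Here $R=\kappa_2L+\kappa_3L^2$. By \eqref{eq:linepair}, the pair $X=ZK_{\mu_0}(Z)$ has difference $L+YR$ and sum $Y$, while its image under $U_{\mu_0}$ has difference $L+RY$ and sum $Y$.

Put $L'=e_{21}-e_{32}$ and $V=1+\kappa_2p\,e_{32}+\kappa_3p\,e_{33}$. Matrix multiplication gives
$$
 V(L+YR)=LV,\qquad VY=pL'V .
$$
So $(L+YR,Y)$ is conjugate to $(L,pL')$. Reflection in the antidiagonal reverses products, fixes $L$ and $R$, changes the sign of $L'$, and exchanges $p$ and $q$ in $Y$. Hence $(L+RY,Y)$ is conjugate to $(L,-qL')$.

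Every linear combination of $L$ and $L'$ is nilpotent. The pair with difference $L$ and sum $pL'$ thus lies in $\mathcal N$, and its invariants are $(0,-p^2/4,-p^3/4)$. It has $\theta=0$ and $r^2=-p/2$, so $\zeta=1/(\kappa_3p)$. As $-1/q=1/p+\kappa_3$, we conclude that
\begin{equation}
\label{eq:shift}
 F_{\mu_0}(\zeta,0)=(\zeta+1,0),\qquad pq=-\frac1{\kappa_3^2\,\zeta(\zeta+1)} .
\end{equation}
Therefore $\gamma^\pm(\zeta)=(\zeta,0)$ and $\Theta(\mu_0)=0$.

\emph{Step 3: the perturbation along this curve.} Let $g$ be the series $g_0$ of Lemma \ref{lem:variation} for the family $\mu_s=\mu_0+s\sigma$. By part (3) of that lemma, and since $\det(1+Y)=1$, its value at $X$ is
$$
 -\int\log\det(1+Y-a_1Z_1-a_2Z_2)\,d\sigma(a_1,a_2).
$$
In the coordinates $(u,v)$, the determinant is
$$
 \det\begin{pmatrix}1&-v&\kappa_2(1+u)\\-up&1&-v\\-u\kappa_2pq&-uq&1\end{pmatrix}=1+\kappa_3^2\,pq\,\omega(u,v).
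$$
Using \eqref{eq:shift}, the value of $g$ at the point $(\zeta,0)$ is
$$
 g(\zeta)=-\int\log\Big(1-\frac{\omega}{\zeta(\zeta+1)}\Big)\,d\sigma .
$$

\emph{Step 4: summation.} Let $E_s$ be the energy of $\mu_s$ and put $J_s=E_s\circ F_{\mu_s}-E_s$, a function of $(r,\theta)$. By \eqref{eq:curves},
$$
 \Delta_E(\zeta)=-\sum_{m\ge0}J_s(\gamma_s^+(\zeta+m))-\sum_{m\ge1}J_s(\gamma_s^-(\zeta-m)).
$$
These series of holomorphic functions of $s$ converge uniformly, so we may differentiate them termwise at $s=0$. Since $J_0=0$, the variation of the curves does not contribute. Lemma \ref{lem:variation}(2) gives
$$
 \dot J=\dot E\circ F_{\mu_0}-\dot E+\{g,E_0\}.
$$
The first two terms telescope to zero along the orbit. The last equals $-\{E_0,g\}=-g'(\zeta)$, because $\zeta$ is the time of the flow of $E_0$. Thus $\dot\Delta_E(\zeta)=\sum_{m\in\Z}g'(\zeta+m)$. With $\zeta_\pm=\frac12(-1\pm\sqrt{1+4\omega})$, the partial fraction expansion of the cotangent gives
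$$
 \dot\Delta_E(\zeta)=\pi\int\Big(2\cot\pi\zeta-\cot\pi(\zeta-\zeta_+)-\cot\pi(\zeta-\zeta_-)\Big)\,d\sigma .
$$
Now $\pi\cot\pi\zeta=-\pi i-2\pi i\sum_{n\ge1}e^{2\pi in\zeta}$. The constant terms cancel, and the coefficient of $e^{2\pi i\zeta}$ is $-4\pi i\int\big(1+\cos(\pi\sqrt{1+4\omega})\big)d\sigma$. The limit defining $\Theta(\mu_s)$ is uniform in small complex $s$, so it commutes with $d/ds$. This proves the formula.
\end{proof}

\begin{ex}
\label{ex:three}
Let $\xi$ take the values $\frac12$ and $-\frac14$ with probabilities $\frac13$ and $\frac23$. Then $\kappa_2=\frac18$ and $\kappa_3=\frac1{32}$. Take $\sigma=\delta_{(2,2)}-\mu_0$. The integrand vanishes on the line $u=0$, while $1+4\omega(1,0)=1153$ is not a square. So the derivative is nonzero. Multiplying both variables by $4$, we find that
$$
 \frac{1-s}3\,\delta_{(6,2)}+\frac{2(1-s)}3\,\delta_{(3,5)}+s\,\delta_{(8,8)}
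$$
has nonzero Stokes constant, and hence only integer powers, for all sufficiently small $s>0$.
\end{ex}

\section{Convolution powers}
\label{sec:powers}

\subsection{Generic distributions}

\begin{thm}
\label{thm:main}
Let $k\ge2$, and let $J\subset(0,\infty)$ be a compact interval with more than one point. The following distributions have nonzero means and only integer powers.
\begin{enumerate}
\item Almost every probability measure with three atoms on $\mathbb T^k$, or on $(0,\infty)^k$, for Lebesgue measure on the positions and weights.
\item For each $N\ge4$, the distribution under the normalised trace of almost every $k$-tuple of unitary, or of positive definite, $N\times N$ matrices.
\item All members of a weak-$*$ open dense subset of each of these sets: the tracial $*$-distributions of $k$ unitaries; the tracial distributions of $k$ self-adjoint operators with spectra in $J$; the probability measures on $\mathbb T^k$; the probability measures on $J^k$.
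\end{enumerate}
\end{thm}

\begin{proof}
We evaluate $c$ and $\Theta$ on the first two variables. By Theorem \ref{thm:stokes} and Remark \ref{rmk:powers}(2), it suffices to show that the means, $c$ and $\Theta$ are nonzero.

(1) Let the three atoms and their weights be complex, with total weight $1$. The means and $c$ are nonzero on a Zariski open, hence connected, subset of this affine space. There $\Theta$ is holomorphic, and it is not identically zero by Example \ref{ex:three}. The parameters of probability measures on $\mathbb T^k$, or on $(0,\infty)^k$, form a real-analytic totally real submanifold of maximal dimension. The zeros of a nonzero holomorphic function meet such a submanifold in a null set.

(2) By the same argument in $M_N(\C)^k$, it is enough to find one admissible pair of complex $N\times N$ matrices with $\Theta\ne0$. Let $\xi$ be uniform on a list of real numbers $v,v,\xi_3,\dots,\xi_N$ with sum zero. Neither $\kappa_3$ nor $\kappa_3v-\kappa_2v^2+\kappa_2^2$ vanishes identically on the space of such lists, as the lists $(1,1,-2,0,\dots)$ and $(0,0,1,-1,0,\dots)$ show. Choose a list at which both are nonzero, so that $\partial_u\omega(0,v)\ne0$.

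Move the two equal atoms of $\mu_0$ from $(0,v)$ to $(\pm\delta,v)$, in the coordinates $(u,v)$. The resulting measure $\mu'$ is the distribution of a pair of diagonal matrices, and $\mu'-\mu_0=O(\delta^2)$ in $\mathcal X_C$ for large $C$. Since $\cos^2(\frac\pi2\sqrt{1+4\omega})=\pi^2\omega^2+O(\omega^3)$, Theorem \ref{thm:stokes} and Proposition \ref{prop:melnikov} give
$$
 \Theta(\mu')=-\frac{16\pi^3i}N\,\big(\partial_u\omega(0,v)\big)^2\delta^2+O(\delta^3).
$$
This is nonzero for small $\delta\ne0$.

(3) In each of the four sets the moments satisfy a common bound $C^{|w|}$. Weak-$*$ convergence therefore implies convergence in $\mathcal X_{2C}$. So the subset where the means, $c$ and $\Theta$ are nonzero is open. By (1) it contains some $\mu_*$. Each set is convex, so for any member $\mu$ it contains $(1-s)\mu+s\mu_*$ for $0\le s\le1$. Along this family the means and $c$ are rational functions of $s$, nonzero at $s=1$. Hence $\Theta$ is holomorphic in $s$ outside a finite subset of $\C$, and it is nonzero at $s=1$. Only countably many values of $s$ are excluded, which proves density.
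\end{proof}

\subsection{Distributions carried by a line}

The next result applies in particular to all measures with two atoms and nonzero means. It concerns boundedness, and makes no claim about positivity. The commuting series in its proof are the classical Gaudin Hamiltonians; compare the B\"acklund transformations of \cite{HKR}.

\begin{prop}
\label{prop:line}
Let $\mu$ be the distribution of $k$ affine functions of one bounded random variable, and suppose that its means are nonzero. Then $H_{\bar\mu}$ is convergent, and $\bar\mu^{\boxtimes t}$ is bounded for every $t\in\C$.
\end{prop}

\begin{proof}
After normalisation the variables are $1+\alpha_i\xi$ with $\xi$ centred. Let $\mu_s$ be obtained by multiplying all cumulants $\kappa_n$ of $\xi$ by $s\in[0,1]$. This path joins the unit to $\bar\mu$. The series of Lemma \ref{lem:variation} is
$$
 g_s=\sum_{n\ge2}\frac{\kappa_n}n\tr(\Lambda^n),\qquad\Lambda=\sum_i\alpha_ix_iS_{\mu_s,i},
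$$
and it is convergent uniformly in $s$.

Put $\mathcal L(\lambda)=\sum_i\alpha_i(1+\alpha_i\lambda)^{-1}x_i$. By partial fractions,
$$
 (\lambda'-\lambda)\{\tr\mathcal L(\lambda)^m,\tr\mathcal L(\lambda')^n\}
 =mn\tr\Big(\big(\mathcal L(\lambda)-\mathcal L(\lambda')\big)\big[\mathcal L(\lambda')^{n-1},\mathcal L(\lambda)^{m-1}\big]\Big)=0 .
$$
So the Taylor coefficients of the $\tr\mathcal L(\lambda)^m$ span a commutative Lie algebra. Let $\mathfrak a$ be its completion with respect to degree.

Let $R(y)=s\sum_{n\ge1}\kappa_{n+1}y^n$ for a scalar variable $y$, and expand $\mathcal L(R(y))=\sum_nC_ny^n$. By \eqref{eq:param}, $S_{\mu_s,i}=(1+\alpha_iR(\Lambda))^{-1}$, so $\Lambda=\sum_nC_n\Lambda^n$. Hence
$$
 1-y^{-1}\mathcal L(R(y))=\Big(1-\sum_{n\ge1}C_n\sum_{j=0}^{n-1}y^j\Lambda^{n-1-j}\Big)\big(1-y^{-1}\Lambda\big).
$$
Apply $\tr\log$, which turns products into sums, and compare negative powers of $y$. This shows that $\tr(\Lambda^n)\in\mathfrak a$, and so $g_s\in\mathfrak a$ for all $s$. As the $g_s$ commute, Lemma \ref{lem:variation}(1) integrates to $H_{\bar\mu}=\int_0^1g_s\,ds$. This series is convergent, and Lemma \ref{lem:bounded} completes the proof.
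\end{proof}

\subsection{Operator-valued variables}

Let $B$ be a unital $C^*$-algebra and $(\mathcal A,\mathbb E)$ a $B$-valued $C^*$-probability space. As in \cite{EFR}, the cumulant series $K^a\in\Mult[[B]]$ of $a\in\mathcal A$ has terms $K^a_n(x_1,\dots,x_n)=\kappa(a,x_1a,\dots,x_na)$. It is \emph{bounded}, in the sense that $\|K^a_n\|\le C^{n+1}$ for some $C$.

Suppose that $\mathbb E(a)=1$. By Dykema's formula, the S-transform $S^{(m)}$ of a product of $m$ free copies of $a$ satisfies
\begin{equation}
\label{eq:oppowers}
 S^{(m+1)}=S_a\cdot S^{(m)}\circ U_a .
\end{equation}
By induction on $n$, its $n$-linear term is a polynomial in $m$. Replacing $m$ by $t\in\C$ defines the S-transform of the \emph{formal $t$-th power} of $a$, and with it the cumulant series of this power. For $B=\C$ this series is always bounded.

\begin{thm}
\label{thm:opval}
Let $B\ne\C$ be a nonzero unital $C^*$-algebra. There is a positive invertible element $a$ of a $B$-valued $C^*$-probability space, with $\mathbb E(a)=1$, whose formal $t$-th power is unbounded for every $t\in\C\setminus\Z$.
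\end{thm}

\begin{proof}
Let $\beta$ be the distribution of two equal free Poisson variables of rate $1$, all of whose cumulants equal $1$. By \eqref{eq:boxed}, the cumulants of $\mu\boxtimes\beta$ are the moments of $\mu$. Being a repeated tuple, $\beta$ commutes with every $\mu\in\T_2$, so $H_{\mu\boxtimes\beta}=H_\mu+H_\beta$ \cite[Corollary 1.5]{MN}. The series $H_\beta$ involves only the $\tr(x_0^n)$, which vanish on $\mathcal N$, and $U_\beta$ is a simultaneous conjugation. Thus $\Theta(\mu\boxtimes\beta)=\Theta(\mu)$ for admissible $\mu\in\T_2$.

Let $P_1,P_2$ be the projections onto the summands of $\C^4\oplus\C^4$. For $T\in M_8(\C)$, define $\nu^T\in\T_2$ by the cumulants
$$
 \kappa(i)=1,\qquad\kappa(i_1\cdots i_n)=\tfrac14\Tr(P_{i_1}T\cdots P_{i_n}T)\quad(n\ge2).
$$
The proof of Theorem \ref{thm:main}(2) provides $A_1,A_2\in M_4(\C)$ whose distribution $\mu$ has means $1$ and $\Theta(\mu)\ne0$. For $T=\left(\begin{smallmatrix}A_1&A_1\\A_2&A_2\end{smallmatrix}\right)$ we have $\nu^T=\mu\boxtimes\beta$. By holomorphy, $\Theta(\nu^T)\ne0$ for some Hermitian $T$, which we fix. For $s>0$, let $\nu$ be obtained from $\nu^T$ by multiplying the cumulants of length $n$ by $s^{n-1}$. This replaces $S(x)$ by $S(sx)$, which commutes with powers and preserves boundedness. So $\nu$ has only integer powers.

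Since $B\ne\C$, there is $b_1\in B$ with $0\le b_1\le1$ whose spectrum contains $0$ and $1$. Put $b_2=1-b_1$ and $D=C^*(1,b_1)$, and choose states $\varphi_1,\varphi_2$ on $B$ with $\varphi_i(b_j)=\delta_{ij}$. In the GNS representation of $\varphi_i$, the algebra $D$ acts on the cyclic vector by the character $\varphi_i|_D$. Let $B$ act on the direct sum $\mathcal H$ of four copies of each of these two representations. The eight cyclic vectors span a copy of $\C^4\oplus\C^4$, on which $x\in D$ acts as $\varphi_1(x)P_1+\varphi_2(x)P_2$. Extend $T,P_1,P_2$ by zero to $\mathcal H$, and set $K_0=1$ and
$$
 K_n(x_1,\dots,x_n)=\frac{s^n}4\sum_{i=1}^2\Tr(P_iTx_1T\cdots x_nT)\,b_i\qquad(n\ge1,\ x_j\in B).
$$
This equals $\langle\eta,x_1(sT)x_2\cdots(sT)x_n\eta\rangle$ in the Hilbert $B$-bimodule $(\mathcal H\otimes B)^{\oplus8}$. Here $\eta$ has the components $\frac{\sqrt s}2\,Te\otimes b_i^{1/2}$, with $i=1,2$ and $e$ running through an orthonormal basis of the range of $P_i$. On the full Fock module, the sum of the creation and annihilation operators of $\eta$ and the gauge operator of $sT$ is centred and has these cumulants for $n\ge1$ \cite[Chapter IV]{Sp}. Let $a$ be this sum plus $1$. It is self-adjoint, $K^a=K$, and $\|a-1\|\le2\|\eta\|+s\|T\|$. For small $s$ it is therefore positive and invertible.

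Write $\varphi=(\varphi_1,\varphi_2):D\to\C^2$, a unital homomorphism. Say that $f\in\Mult[[B]]$ \emph{lifts} $f'\in\Mult[[\C^2]]$ if each $f_n$ maps $D^n$ into $D$ and $\varphi\circ f_n=f_n'\circ\varphi^{\times n}$ there. This relation is preserved by linear combinations, products, compositions and both kinds of inverse. By construction $K^a$ lifts $K_\nu$. Comparing \eqref{eq:oppowers} with Proposition \ref{prop:twisted} and interpolating, the cumulant series of the formal $t$-th power of $a$ lifts $K_{\nu^{\boxtimes t}}$. If the former is bounded, evaluating it on $b_1$ and $b_2$ shows that $\nu^{\boxtimes t}$ is bounded. Hence $t\in\Z$.
\end{proof}

\begin{rmk}
The vanishing of $\Theta$ is a necessary condition for an admissible distribution to have a bounded non-integer power. We do not claim that it is sufficient, and we have not classified the distributions with convergent LS-transform. The matrix sizes $N=2,3$ are not covered by Theorem \ref{thm:main}(2).
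\end{rmk}

\appendix

\section{A lemma on difference equations}
\label{app:difference}

We write $\zeta=u+iv$ with $u,v$ real, and $q(\zeta)=e^{2\pi i\zeta}$.

\begin{lem}
\label{lem:difference}
Let $A,C>0$ and let $\Delta$ be a holomorphic $\C^2$-valued function on $\Sigma=\{v>A,\ |u|<v\}$. Suppose that $|\Delta(\zeta)|\le1/v$, and that
$$
 |\Delta(\zeta+1)-\Delta(\zeta)|\le Cv^{-4}|\Delta(\zeta)|
$$
whenever $\zeta,\zeta+1\in\Sigma$. Then $\Delta/q$ tends to a constant as $v\to\infty$ with $u$ bounded. On $u=0$ the rate of convergence depends only on $A$ and $C$.
\end{lem}

\begin{proof}
Fix $v_0>A+2$ with $Cv_0^{-3}\le\frac12$. Put $\phi=\Delta/q$ and $\psi(\zeta)=\phi(\zeta+1)-\phi(\zeta)$. For $v\ge v_0$ the hypothesis gives
\begin{equation}
\label{eq:psi}
 |\psi(\zeta)|\le2Cv^{-4}\min\big(|\phi(\zeta)|,|\phi(\zeta+1)|\big).
\end{equation}
Let $|u|\le\frac12$ and $v\ge v_0+1$. Integrate $\Delta(z)/(q(z)-q(\zeta))$ around the half-strip $|\re z-u|\le\frac12$, $\im z\ge v_0$. The only pole is at $z=\zeta$. The top contributes nothing, because $\Delta\to0$. Combining the two vertical sides, we get
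\begin{equation}
\label{eq:cauchy}
 \phi(\zeta)=\int_{u-\frac12+iv_0}^{u+\frac12+iv_0}\frac{\Delta(z)\,dz}{q(z)-q(\zeta)}
 +i\int_{v_0}^\infty\frac{\psi(u-\frac12+iy)}{1+e^{2\pi(y-v)}}\,dy .
\end{equation}
The first integral is bounded by a constant $C_0$ depending only on $v_0$. We enlarge $C_0$ so that it also bounds $\phi$ for $v_0\le v\le v_0+1$.

For $\eps>0$, let $m_\eps$ be the supremum of $|\phi(\zeta)|/(1+\eps e^{2\pi v})$ over $|u|\le\frac12$, $v\ge v_0$. It is finite because $\Delta$ is bounded. One of the numbers $u\pm\frac12$ lies in $[-\frac12,\frac12]$, and
$$
 \frac{1+\eps e^{2\pi y}}{1+e^{2\pi(y-v)}}\le1+\eps e^{2\pi v}.
$$
Hence \eqref{eq:psi} and \eqref{eq:cauchy} give $m_\eps\le C_0+\frac23Cv_0^{-3}m_\eps$, so $m_\eps\le2C_0$. Letting $\eps\to0$, we find $|\phi|\le2C_0$. In particular, the numerator of the second integral in \eqref{eq:cauchy} is at most $4CC_0y^{-4}$ in modulus.

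Both integrals therefore converge as $v\to\infty$, uniformly in $|u|\le\frac12$ and at a rate depending only on $A$ and $C$. The limit is a function of $u$ alone. It is also a uniform limit of vertical translates of $\phi$, hence holomorphic, hence constant. Finally, \eqref{eq:psi} extends the convergence to every bounded range of $u$.
\end{proof}

\end{document}
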